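\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}

\begin{document}

\title{Order Penalties with General Service Times:\\ the Equilibrium Arrival Distribution and its Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A given number of customers choose when to join a single server queue, and each pays for her wait and for the number of customers ahead of her. For general service times, and strictly increasing costs under mild regularity conditions, we show that there is exactly one symmetric equilibrium. If queueing before the opening is allowed, there is no other Nash equilibrium. If, in addition, costs are linear and there is no closing time, then the tail of the arrival distribution is within a constant factor of the waiting time tail of an explicit stationary $M/G/1$ queue, for every service distribution with a finite mean. Under Cram\'er's condition the hazard rate converges to the Lundberg exponent of that queue, whatever the number of customers. For exponential service this proves a conjecture of Ravner. In the same setting we find the constant of the exponential tail, exactly for a Poisson population and asymptotically for a large fixed population with non-constant service times.
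\end{abstract}

\section{Introduction}\label{sec_intro}
A passenger who wants a good seat on a bus has a reason to arrive before the others, and also a reason to keep away from the line that they form. Ravner \cite{R2014} modelled this dilemma as a game in which $N+1$ customers choose when to arrive at an exponential server with rate $\mu$. Each pays $\alpha$ per unit of waiting time and $\gamma$ per predecessor. The main results there (Theorems 3.1--3.3; we use the numbering of the arXiv version) describe the support and cost of a symmetric equilibrium, within a regular class of strategies, and give a functional differential equation for its density. Without a closing time the support is unbounded. Numerical evidence led to the conjecture that the hazard rate of the arrival time satisfies
\begin{equation}\label{eq_conj}
\lim_{t\to\infty}h(t)=\frac{\mu}{1+\frac{\alpha}{\gamma\mu}}\qquad\text{for every } N .
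\end{equation}
General service times, and existence and uniqueness under non-linear costs, were also left open. We settle these three questions. The limit in \eqref{eq_conj} turns out to be the decay rate of a stationary queue whose traffic intensity is set by the cost parameters. With linear costs, this queue governs the tail for every service distribution.

In section \ref{sec_two} we solve the two customer game with linear costs, early birds and no closing time. Its equilibrium is given by the Pollaczek--Khinchine formula. In section \ref{sec_general} we prove existence and uniqueness of the symmetric equilibrium for any number of customers and non-linear costs, with or without early birds or a closing time. With early birds we also rule out asymmetric equilibria, making no assumption on the strategies. We then return to linear costs and no closing time. We show that the tail has the same order as in the two customer game, deduce \eqref{eq_conj}, and approximate the equilibrium of a large population. In section \ref{sec_poisson} we obtain the tail constant in closed form for a Poisson number of customers. Section \ref{sec_conclusion} lists some remaining questions.

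\begin{remark}
The main results are Theorems \ref{thm_eq} and \ref{thm_tail}. The conjecture is Corollary \ref{cor_conj}, and the tail constants appear in Theorems \ref{thm_large} and \ref{thm_poisson}.
\end{remark}

\subsection{Model}\label{sec_model}
There are $N+1\geq2$ customers. The server opens at time zero and serves them in order of arrival, with ties broken uniformly at random. Service times are independent copies of a random variable $S>0$ with mean $1/\mu<\infty$, and $\Sigma_n$ denotes the sum of $n$ of them. Arrivals are admitted up to a closing time $T\in(0,\infty]$, and everyone admitted is served. We say that \emph{early birds} are allowed if negative arrival times are admissible.

A customer who waits $x$ units of time and has $j$ predecessors pays $u(x)+\gamma_j$. Throughout the paper we assume:
\begin{itemize}
\item $u$ is continuous, strictly increasing and unbounded, $u(0)=0$, and $\E u(x+\Sigma_N)<\infty$ for every $x\geq0$;
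\item $0=\gamma_0<\gamma_1<\dots<\gamma_N$. We write $\gamma_*=\min_j(\gamma_j-\gamma_{j-1})$.
\end{itemize}
Costs are \emph{linear} if $u(x)=\alpha x$ and $\gamma_j=\gamma j$. As in the main theorems of \cite{R2014}, there is no tardiness cost.

A strategy is any probability distribution on the admissible times, and customers randomize independently. A profile is a Nash equilibrium if each customer's strategy is concentrated on times that minimize her expected cost. In the proofs we also use sub-distributions, whose missing mass represents never arriving.

Tag one customer. Let $A(t)$ be the number of the other $N$ who arrive in $(-\infty,t]$, and let $V(t)$ be the workload at time $t$ in the system that they form. With $t^-=\max\{-t,0\}$, define
\begin{equation}\label{eq_cost}
c(t)=\E\left[u\big(t^-+V(t)\big)+\gamma_{A(t)}\right].
\end{equation}
We write $c_F$ when all the others use the cdf $F$. The function $c$ is right-continuous. It is continuous and non-increasing on $[s,t]$ if the others put no mass on $(s,t]$. If no other customer has an atom at $t$, then the expected cost of arriving at $t$ is $c(t)=c(t-)$. Otherwise that cost lies in $(c(t-),c(t)]$, the two endpoints being the costs of winning and of losing all ties.

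For a random variable $U$ we write $\ol U(t)=\P(U>t)$, $t\in\R$. For linear costs we put
\begin{equation}
\rho=\frac{\alpha}{\alpha+\gamma\mu}\in(0,1),\qquad \kappa=\rho\mu .
\end{equation}
Let $Y,Y_1,Y_2,\dots$ be independent, with density $\mu\ol S(t)$ on $(0,\infty)$. Let $W$ be distributed as $Y_1+\dots+Y_n$ with probability $(1-\rho)\rho^n$, $n\geq0$. By the Pollaczek--Khinchine formula \cite{A2003}, $W$ is the stationary workload, and also the stationary waiting time, of the $M/G/1$ queue with arrival rate $\kappa$ and service time $S$.

\subsection{Preliminary analysis}\label{sec_prelim}
We begin with the effect of a single customer on the workload.

\begin{lemma}\label{lem_marginal}
Fix the arrival and service times of some customers, and let $I(a,t)$ be the idle time of the server during $[a^+,t^+]$. An additional customer who arrives at $a\leq t$ with service time $S$ increases $V(t)$ by $(S-I(a,t))^+$. Consequently, if $V_n$ is the workload of $n$ customers who use the same sub-distribution, then $\E V_n(t)$ is convex in $n\geq0$.
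\end{lemma}
\begin{proof}
The difference between the two workloads is $S$ at time $a$. It is constant while the original server is closed or busy. While that server is idle, the difference falls at unit rate until it vanishes. Adding customers can only reduce $I(a,t)$, so $\E V_{n+1}(t)-\E V_n(t)$ is non-decreasing in $n$.
\end{proof}

The next lemma says that the cost is strictly higher wherever one arrival distribution is furthest ahead of another.

\begin{lemma}\label{lem_compare}
Let $t\geq\tau$ and $L=\gamma_N+\E u(\tau^-+\Sigma_N)$. Suppose that $n$ of the other customers switch from a sub-distribution function $\tilde H$ to $H$, which changes \eqref{eq_cost} from $\tilde c$ to $c$. Let $\Delta=H-\tilde H$ and $\delta=\sup\Delta\geq0$. Then
\begin{equation}\label{eq_compare}
c(t)-\tilde c(t)\geq n\big[\gamma_*\delta-L(\delta-\Delta(t))\big],
\qquad |c(t)-\tilde c(t)|\leq 2nL\sup|\Delta| .
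\end{equation}
For linear costs one may take $L=\gamma+\alpha/\mu$.
\end{lemma}
\begin{proof}
By switching one customer at a time, we may assume $n=1$. Let $V,A,I$ refer to the remaining $N-1$ customers. If the switching customer arrives at $a\leq t$, she adds
\[
\chi(a)=\E\left[u\big(t^-+V(t)+(S-I(a,t))^+\big)-u\big(t^-+V(t)\big)+\gamma_{A(t)+1}-\gamma_{A(t)}\right]
\]
to the cost, and otherwise she adds nothing. The function $\chi$ is continuous and non-decreasing, and $\gamma_*\leq\chi\leq L$. Integration by parts gives
\[
c(t)-\tilde c(t)=\int_{(-\infty,t]}\chi\,d\Delta=\chi(t)\Delta(t)-\int_{-\infty}^t\Delta\,d\chi .
\]
This yields the second bound. The right side is at least $\delta\chi(-\infty)-\chi(t)(\delta-\Delta(t))$, which yields the first.
\end{proof}

Suppose now that the $N$ other customers all use $F$. Consider one of them, in the system formed by these $N$ alone. Let $X$ be the positive part of her arrival time, and let $B\geq X$ be the time at which she enters service. Her service time $S$ is independent of $B$. We take $Y$ to be independent of $B$ as well.

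\begin{lemma}\label{lem_linear}
For linear costs,
\begin{equation}\label{eq_linear}
c_F(t)=\begin{cases}
-\alpha t+\frac{N\alpha}{\kappa}F(t), & t<0,\\[2pt]
N\gamma+\frac{N\alpha}{\kappa}\big[\rho\,\P(B+Y>t)-\ol X(t)\big], & t\geq0 .
\end{cases}
\end{equation}
Moreover, $B+Y$ has density $\mu\P(B\leq t<B+S)=\frac{\mu}{N}\P(V(t)>0)$, $t\geq0$.
\end{lemma}
\begin{proof}
Note that $\alpha/\mu+\gamma=\alpha/\kappa$. For $t<0$ we have $\E V(t)=NF(t)/\mu$. For $t\geq0$, the part of the customer's work that has not been done by time $t$ is $(S-(t-B)^+)^+$, with mean $\P(B+Y>t)/\mu$. Subtracting the work that has not yet arrived gives
\[
\E V(t)=\frac N\mu\big[\P(B+Y>t)-\ol X(t)\big].
\]
Since $\E A(t)=NF(t)$, we obtain \eqref{eq_linear}. The density of $B+Y$ is $\mu\E[\ol S(t-B);B\leq t]$. Finally, $V(t)>0$ exactly when one of the $N$ customers is in service.
\end{proof}

\subsection{Related literature}\label{sec_literature}
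The choice of arrival times to a stochastic queue was first studied by Glazer and Hassin \cite{GH1983}. Hassin and Kleiner \cite{HK2011} excluded early birds. Tardiness costs were added by Jain, Juneja and Shimkin \cite{JJS2011} in a fluid model, and by Haviv \cite{H2013} for a Poisson population. Juneja and Shimkin \cite{JS2013} proved that the tardiness game has a unique equilibrium, which is symmetric and converges to the fluid solution. They assumed exponential service, linear costs, and supports that are locally finite unions of intervals and points. Breinbjerg \cite{B2017} established uniqueness among symmetric profiles for general service times and non-linear preferences over waiting and completion times. Neither of these two models has order penalties. The field is surveyed by Haviv and Ravner \cite{HR2021}.

Coupling arguments, in which earlier arrivals leave less work behind, are a familiar route to uniqueness; see \cite{JS2013} and Sherzer and Kerner \cite[Lemma 4]{SK2017}. Lemma \ref{lem_compare} is a quantitative form of this idea, with the order penalty supplying a strict margin.

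The only earlier tail analysis that we know of is in \cite{R2014}. Lemma 3.5 there asserts, for exponential service, an exponential tail with an unidentified rate below $\mu$. We do not use that lemma. We do use classical results on renewal equations and geometric sums \cite{A2003,AA2010}, which are stated where they are needed. Fluid and diffusion limits for a large population with an exogenous arrival distribution were obtained by Honnappa, Jain and Ward \cite{HJW2015}. In section \ref{sec_large} the arrival distribution is itself the unknown.

\section{Two customer game}\label{sec_two}
When $N=1$, the single opponent has nobody to wait for in her own system, so $B=X$. The equilibrium condition is then a linear equation.

\begin{theorem}\label{thm_two}
Let $N=1$ and $T=\infty$, with linear costs and early birds. The distribution with density $\kappa$ on $[-\gamma/\alpha,0]$ and with
\[
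F(t)=\P(W\leq t),\qquad t\geq0,
\]
is a symmetric equilibrium. Its cost is $\gamma$.
\end{theorem}
\begin{proof}
The two parts agree at zero, because $\kappa\gamma/\alpha=1-\rho=\P(W=0)$. Thus $B=X$ has the law of $W$. The definition of $W$ gives $\ol W(t)=\rho\P(W+Y>t)$ for $t\geq0$. By \eqref{eq_linear}, $c_F=\gamma$ on $[-\gamma/\alpha,\infty)$, and $c_F>\gamma$ at earlier times.
\end{proof}

\begin{remark}
For exponential service $\ol W(t)=\rho e^{-\mu(1-\rho)t}$, $t\geq 0$, and we recover the two customer solution of \cite{R2014}. By the next theorem, the equilibrium in Theorem \ref{thm_two} is the only one.
\end{remark}

\section{Any number of customers}\label{sec_general}
We first treat the general costs of section \ref{sec_model}. The equilibrium cost is denoted by $c_e$, and $[a,T]$ means $[a,\infty)$ when $T=\infty$.

\begin{theorem}\label{thm_eq}
Under the assumptions of section \ref{sec_model}, the following hold for every $0<T\leq\infty$.
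\begin{itemize}
\item[(1)] If early birds are allowed, there is exactly one Nash equilibrium. It is symmetric, has no atoms, and has support $[t_a,T]$, where $t_a=-u^{-1}(c_e)$. Moreover, $c_e=\gamma_N$ if $T=\infty$, and $c_e>\gamma_N$ if $T<\infty$.
\item[(2)] If early birds are not allowed, there is exactly one symmetric equilibrium. It has an atom $p_0>0$ at zero and no other atom. If $p_0<1$, the rest of its support is $[t_e,T]$ for some $t_e\in(0,T)$, and $c_e$ compares with $\gamma_N$ as in (1).
\item[(3)] Let costs be linear, and put $t_e=0$ in case (1). The density is $\kappa/N$ on $[t_a,0)$ in case (1). In both cases, unless $p_0=1$,
\begin{equation}\label{eq_density}
f(t)=\frac{\kappa}{N}\P(V(t)>0),\qquad t_e<t<T .
\end{equation}
In case (2) with $T=\infty$ we have $p_0=\min\{1,2(1-\rho)\}$.
\end{itemize}
\end{theorem}

The proof uses two lemmata. The first excludes asymmetric profiles.

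\begin{lemma}\label{lem_symmetric}
If early birds are allowed, every Nash equilibrium is symmetric.
\end{lemma}
\begin{proof}
Let customer $i$ have strategy $H_i$, equilibrium cost $k_i$, and function $c_i$ as in \eqref{eq_cost}. Then $c_i(t)\geq k_i$ for all $t\leq T$, and hence also $c_i(t-)\geq k_i$. It follows that no other customer has an atom at a time that is optimal for $i$. Therefore
\[
c_i(t-)=c_i(t)=k_i\quad\text{for $H_i$-almost every } t .
\]
Since $c_i(t)\geq u(t^-)$, the support of $H_i$ has a least point $a_i$. Right-continuity gives $c_i(a_i)=k_i$. Only customers other than $i$ and $j$ contribute to $c_j(a_i-)$, so $k_j\leq c_j(a_i-)\leq c_i(a_i)=k_i$. All the $k_i$ are thus equal.

Let $\Delta=H_j-H_i$, and suppose that $\delta=\sup\Delta>0$. Apply Lemma \ref{lem_compare} with $n=1$ and $\tau<a_i$, and take left limits. For $H_i$-almost every $t$ we get
\[
0\geq c_i(t-)-c_j(t-)\geq\gamma_*\delta-L(\delta-\Delta(t-)).
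\]
That is, $\Delta(t-)\leq\delta':=(1-\gamma_*/L)\delta$, where $0\leq\delta'<\delta$.

Choose $s$ and $\zeta>0$ with $\Delta(s)>\delta'+\zeta$. Then $H_i(s)+\zeta<1$, so there is a first time $s'$ with $H_i(s')\geq H_i(s)+\zeta$. The interval $(s,s']$ has positive $H_i$-mass. Every $t$ in it satisfies $\Delta(t-)\geq\Delta(s)-\zeta>\delta'$, a contradiction. Hence $H_j\leq H_i$ for all $i$ and $j$.
\end{proof}

We next ignore the closing time and solve the indifference condition at a prescribed cost level. Let $\Psi(p)=\E[u(\Sigma_J)+\gamma_J]$, where $J$ is an independent binomial variable with parameters $N$ and $p$. Suppose that there are no early birds and the others have an atom $p$ at zero. Then $c(0)=\Psi(p)$. Breaking ties by independent uniform variables shows that the expected cost of arriving at zero is
\[
c_0(p)=\int_0^1\Psi(px)\,dx .
\]
Both functions are continuous, strictly increasing and zero at $p=0$, and $c_0(p)<\Psi(p)$ for $p>0$. We use the following notation for the two versions of the game.
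\begin{itemize}
\item With early birds, a \emph{level} is any $k>0$, and $\mathcal T=\R$, $\tau_k=-u^{-1}(k)$, $\pi_k=0$.
\item Without them, a level is any $k\in(0,c_0(1)]$, and $\mathcal T=[0,\infty)$, $\tau_k=0$, $\pi_k=c_0^{-1}(k)$.
\end{itemize}
A sub-distribution function $F$ is a \emph{$(k,\epsilon)$-solution} if it vanishes on $(-\infty,\tau_k)$, has $F(\tau_k)\geq\pi_k$, and satisfies for all $t\in\mathcal T$
\begin{equation}\label{eq_solution}
F(t)<1\ \Rightarrow\ c_F(t)\geq k,\qquad\quad F(t)>\pi_k\ \Rightarrow\ c_F(t)\leq k+\epsilon .
\end{equation}

\begin{lemma}\label{lem_level}
Each level $k$ has exactly one $(k,0)$-solution $F^k$. It satisfies $F^k(\tau_k)=\pi_k$ and is continuous on $\mathcal T$. For levels $l\leq k$,
\begin{equation}\label{eq_levels}
0\leq F^k-F^l\leq\max\left\{\pi_k-\pi_l,\frac{k-l}{N\gamma_*}\right\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be a $(k,\epsilon)$-solution and $H$ an $(l,\epsilon')$-solution, for any two levels. We claim that
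\begin{equation}\label{eq_sup}
\delta:=\sup(F-H)\leq\max\left\{0,\pi_k-\pi_l,\frac{k+\epsilon-l}{N\gamma_*}\right\}.
\end{equation}
Suppose that $\delta>\max\{0,\pi_k-\pi_l\}$. If $F(t)-H(t)$ is close to $\delta$, then $t\geq\tau_k$, $F(t)>\pi_k$ and $H(t)<1$. Hence $c_F(t)-c_H(t)\leq k+\epsilon-l$. Letting $F(t)-H(t)\to\delta$ in \eqref{eq_compare} gives $N\gamma_*\delta\leq k+\epsilon-l$. This proves \eqref{eq_sup}, and with it uniqueness and \eqref{eq_levels}.

If $\pi_k=1$, then $\one_{[0,\infty)}$ is a solution. Otherwise fix $n$, and start from $s_0=\tau_k$ and $H_0=\pi_k\one_{[s_0,\infty)}$. For $j=1,\dots,n$, let $s_j$ be the first $t\geq s_{j-1}$ with $c_{H_{j-1}}(t)\leq k$, and put
\[
H_j=H_{j-1}+\frac{1-\pi_k}{n}\one_{[s_j,\infty)} .
\]
Stop earlier if there is no such $t$. Let $H^{(n)}$ be the last function obtained, and set all undefined $s_j$ equal to $\infty$.

On $[s_j,s_{j+1})$ we have $c_{H^{(n)}}=c_{H_j}$. This exceeds $k$ if $j<n$. If $j\geq1$, it is at most $c_{H_j}(s_j)\leq k+2NL/n$, by Lemma \ref{lem_compare} with $\tau=\tau_k$. At points of $\mathcal T$ before $\tau_k$ the cost is $u(-t)>k$. So $H^{(n)}$ is a $(k,2NL/n)$-solution. By \eqref{eq_sup} these functions are uniformly Cauchy. By the second bound in \eqref{eq_compare}, their limit $F$ is a $(k,0)$-solution.

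A jump of $F$ at an interior point $t$ of $\mathcal T$ would give $k\leq c_F(t-)<c_F(t)\leq k$. Without early birds, $F(0)>\pi_k$ would give $k\geq c_F(0)=\Psi(F(0))>c_0(\pi_k)=k$. Both are impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_eq}]
Values at $T=\infty$ are understood as limits. By dominated convergence, $c_F(\infty)=\gamma_N$ whenever $F(\infty)=1$. It follows from \eqref{eq_solution} that
\begin{equation}\label{eq_end}
F^k(T)=1\text{ and }\pi_k<1\quad\Rightarrow\quad k\geq c_{F^k}(T)\geq\gamma_N .
\end{equation}

\emph{Uniqueness.} Let $F$ be a symmetric equilibrium with cost $k$. Then $k>0$, because each customer has a positive probability of not being first. There is no atom at an interior point of $\mathcal T$, since arriving just before it would be cheaper. With early birds, $F$ vanishes before $\tau_k$, where the cost exceeds $k$. Without them $F(0)>0$, since otherwise arriving at zero would be free, and so $c_0(F(0))=k$.

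The function $c_F$ is continuous on $\mathcal T$. It is at least $k$ at admissible times, and it equals $k$ on the support of the continuous part of $F$. If $F(t)>\pi_k$, that support has a last point $s\leq t$, and $c_F(t)\leq c_F(s)=k$. Thus $F=F^k$.

Suppose that $F^l$ and $F^k$ are symmetric equilibria with costs $l<k$. Then $\pi_l<1$, $F^l\leq F^k$, and $F^l(T)=F^k(T)=1$. For $T<\infty$, Lemma \ref{lem_compare} with $\delta=0$ gives $c_{F^l}(T)\geq c_{F^k}(T)$. For $T=\infty$ both sides equal $\gamma_N$. By \eqref{eq_end}, $l\geq c_{F^l}(T)\geq c_{F^k}(T)\geq k$, a contradiction. Together with Lemma \ref{lem_symmetric}, this proves both uniqueness claims.

\emph{Existence.} Consider the set of levels with $F^k(T)=1$. Without early birds it contains $c_0(1)$. With them it contains every $k>\Psi(1)$, because $c_F(0)\leq\Psi(1)$ for every $F$. The set is bounded away from zero by \eqref{eq_end}, so by \eqref{eq_levels} it has a least element $k$. Let $F=F^k$.

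For $l<k$ we have $F^l(T)<1$, and hence $c_{F^l}\geq l$ at all admissible times. Letting $l\uparrow k$ and using \eqref{eq_levels} and \eqref{eq_compare} gives $c_F\geq k$ at these times. Equality holds at those where $F>\pi_k$. The atom at zero, when present, has expected cost $c_0(\pi_k)=k$. So $F$ is an equilibrium and $c_e=k$.

\emph{Support and cost.} Assume $\pi_k<1$, and let $s_*=\inf\{t:F(t)>\pi_k\}<T$. Then $c_F=k$ on $[s_*,T]$. With early birds $c_F(s_*)=u(s_*^-)$, so $s_*=\tau_k$. Without them $c_F(0)=\Psi(\pi_k)>k$, so $s_*>0$.

Suppose that $F$ is constant on $[s,t]\subset[s_*,T]$, with $s<t$ and $s$ minimal. Then $s>s_*$, and $F$ has mass in every left neighbourhood of $s$. Hence $\P(V(s)>0)>0$. This gives $c_F(t)<c_F(s)$, a contradiction. For $T<\infty$ the same reasoning now gives $\P(V(T)>0)>0$, and so $k=c_F(T)>\gamma_N$. For $T=\infty$ we have $k=c_F(\infty)=\gamma_N$.

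\emph{Linear costs.} The densities follow from Lemma \ref{lem_linear}, since $c_F$ is constant on $[s_*,T]$. Let $T=\infty$ and exclude early birds. If $p_0<1$ then $c_0(p_0)=N\gamma$, and if $p_0=1$ then $c_0(1)\leq c_F(\infty)=N\gamma$. Since $c_0(p)=Np\alpha/(2\kappa)$, the formula for $p_0$ follows.
\end{proof}

\begin{remark}
The restriction to symmetric profiles in (2) is necessary. Take $N=1$, linear costs with $\alpha\geq\gamma\mu$, and $S\equiv1/\mu\leq T$. Then arrivals at $0$ and $1/\mu$ form a pure equilibrium. Note also that the factor $2$ in $p_0$ appears in the two customer result of \cite{R2014}, but is missing from Theorem 3.1 of its arXiv version.
\end{remark}

\subsection{The tail of the equilibrium distribution}\label{sec_tail}
From now on costs are linear and $T=\infty$. Early birds are allowed unless stated otherwise. Let $F_N$ be the equilibrium, $f_N$ its density \eqref{eq_density}, and $h_N=f_N/(1-F_N)$. Write $M(s)=\E e^{sS}$ and $M'(s)=\E Se^{sS}$. \emph{Cram\'er's condition} is that some $\eta>0$ satisfies
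\begin{equation}\label{eq_cramer}
\kappa(M(\eta)-1)=\eta,\qquad M'(\eta)<\infty .
\end{equation}
The number $\eta$ is the Lundberg exponent of $W$. It does not involve $N$.

\begin{theorem}\label{thm_tail}
Let costs be linear, let $T=\infty$, and allow early birds. Fix $N\geq1$.
\begin{itemize}
\item[(1)] For every service distribution with a finite mean there is a finite $K_N$, not depending on $t$, such that for all $t\geq0$
\[
\ol W(t)=1-F_1(t)\leq1-F_2(t)\leq\dots\leq1-F_N(t)\leq K_N\ol W(t).
\]
\item[(2)] Under \eqref{eq_cramer} there is a $C_N\in(0,\infty)$ such that, as $t\to\infty$,
\[
1-F_N(t)\sim C_Ne^{-\eta t}\qquad\text{and}\qquad h_N(t)\to\eta .
\]
\item[(3)] If $Y$ is subexponential, that is, $\P(Y_1+Y_2>t)\sim2\ol Y(t)>0$, then
\[
1-F_N(t)\sim\frac\alpha\gamma\,\E(S-t)^+ .
\]
\end{itemize}
\end{theorem}

The equilibrium equation differs from that of section \ref{sec_two} only because a customer may have to wait. A late wait requires two late arrivals or some long services. We bound both effects by mixtures of convolution powers of $Y$, which avoids any regularity assumption on the tail of $S$.

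\begin{proof}
Define $\K g(t)=\E g(t-Y)$, $y_0=\one_{(-\infty,0)}$ and $y_n=\K^ny_0$. Thus $y_n$ is the tail of $Y_1+\dots+Y_n$, and $\ol W=(1-\rho)\sum_{n\geq 0}\rho^ny_n$. Let $q(t)=\P(X\leq t<B)$, so that $\ol B=\ol X+q$. Since $c_{F_N}=N\gamma$ on $[0,\infty)$, Lemma \ref{lem_linear} gives
\begin{equation}\label{eq_fixed}
\ol X=(1-\rho)y_0+\rho\K(\ol X+q)
\end{equation}
on all of $\R$. By iteration,
\begin{equation}\label{eq_series}
\ol X=\ol W+\sum_{n\geq1}\rho^n\K^nq .
\end{equation}

If $B>X$, then $B$ is the departure time of the customer's immediate predecessor $j$. Let $X_j\leq X$ be the positive part of that predecessor's arrival time. Then $B$ is at most $X_j$ plus the total work of the other $N-1$ customers. A union bound over $j$ gives
\begin{equation}\label{eq_q}
q(t)\leq(N-1)\P(Z+\Sigma_{N-1}>t),
\end{equation}
where $Z$ is independent of $\Sigma_{N-1}$ and is the minimum of two independent copies of $X$. Thus $\ol Z=\ol X^2$.

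\emph{Part (1), upper bound.} All power series below have non-negative coefficients and converge at $1$. For such a series $a(z)=\sum a_nz^n$, write $U\prec a$ if $\ol U\leq a(\K)y_0=\sum a_ny_n$ on $\R$. If $U\prec a$ and $U'$ is independent of $U$, then conditioning on $U'$ gives
\begin{equation}\label{eq_conv}
\ol{U+U'}\leq a(\K)\ol{U'} .
\end{equation}
In particular, $U'\prec b$ implies $U+U'\prec ab$.

Every constant $x\geq0$ satisfies $x\prec z^n/y_n(x)$, where $n$ is chosen so that $y_n(x)>0$. For $t\geq1$ we have $\ol Y(t-1)\geq\mu\ol S(t)$, and so $\ol S\leq\max\{1,1/\mu\}\,\ol{Y+1}$ on $\R$. Hence $S\prec\sigma$ for some monomial $\sigma$. Put $d(z)=(N-1)\rho z\sigma(z)^{N-1}$. Then \eqref{eq_series}--\eqref{eq_conv} yield
\begin{equation}\label{eq_master}
\ol X\leq(1-\rho\K)^{-1}\big[(1-\rho)y_0+d(\K)\ol Z\big].
\end{equation}

We use \eqref{eq_master} twice. Fix $r\in(\rho^{-1/2},\rho^{-1})$. Choose $x$ so large that $\epsilon=\ol X(x)$ satisfies $\epsilon d(r)<1-\rho r$. Since $\ol Z\leq\one_{(-\infty,x)}+\epsilon\ol X$, we obtain
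\[
\ol X\leq a(\K)y_0+b(\K)\ol X,\qquad b(z)=\frac{\epsilon d(z)}{1-\rho z},
\]
for a series $a$ with $a(r)<\infty$. Here $b(1)\leq b(r)<1$. After $j$ iterations of this inequality the remainder is at most $b(1)^j$. Therefore $X\prec g:=a/(1-b)$. As $g(r)<\infty$, we have $g_n=O(r^{-n})$.

Next, $y_ny_j\leq y_{\min\{n,j\}}$, so $Z\prec\tilde g$ with
\[
\tilde g_n=2g_n\sum_{j\geq n}g_j=O(r^{-2n}).
\]
Since $r^2>1/\rho$, the value $\tilde g(1/\rho)$ is finite. By \eqref{eq_master},
\[
X\prec\frac{1-\rho+d(z)\tilde g(z)}{1-\rho z}.
\]
The coefficient of $z^n$ in this series is at most $\rho^n[1-\rho+d(1/\rho)\tilde g(1/\rho)]$. Hence $\ol X\leq K_N\ol W$.

\emph{Part (1), monotonicity.} The first equality is Theorem \ref{thm_two}. Let $H_n=F_n\one_{[0,\infty)}$, and let $c^{n}_H$ be the function \eqref{eq_cost} for $n$ others who use $H$. Moving early arrivals to zero does not affect \eqref{eq_cost} on $[0,\infty)$, so $c^n_{H_n}=n\gamma$ there. By the convexity in Lemma \ref{lem_marginal}, and since $V_0=0$,
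\[
c^n_{H_{n+1}}(t)\leq\frac n{n+1}c^{n+1}_{H_{n+1}}(t)=n\gamma=c^n_{H_n}(t),\qquad t\geq0 .
\]
If $\sup(H_{n+1}-H_n)$ were positive, Lemma \ref{lem_compare} would contradict this at a point where the supremum is nearly attained. So $H_{n+1}\leq H_n$.

\emph{Part (2).} Adding $q$ to both sides of \eqref{eq_fixed} gives, for $t\geq0$,
\begin{equation}\label{eq_renewal}
\ol B(t)=q(t)+\rho\ol Y(t)+\int_0^t\ol B(t-s)\,\kappa\ol S(s)\,ds .
\end{equation}
By \eqref{eq_cramer}, $\kappa e^{\eta s}\ol S(s)$ is a probability density on $(0,\infty)$ with mean $(\kappa M'(\eta)-1)/\eta$. Also $\int_0^\infty e^{\eta t}\rho\ol Y(t)\,dt=(1-\rho)/\eta$.

Lundberg's inequality $\ol W(t)\leq e^{-\eta t}$ \cite{AA2010} and part (1) give $\ol Z(t)\leq K_N^2e^{-2\eta t}$ for $t\geq 0$. Hence $\E e^{\eta(Z+\Sigma_{N-1})}<\infty$. By \eqref{eq_q}, $q+\rho\ol Y$ is dominated by a bounded non-increasing function that is integrable against $e^{\eta t}$ on $[0,\infty)$. It is also continuous almost everywhere. Therefore $e^{\eta t}(q+\rho\ol Y)$ is directly Riemann integrable, and $e^{\eta t}q(t)\to0$.

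The key renewal theorem \cite[Chapter V]{A2003} states that, for a non-lattice probability kernel and a directly Riemann integrable forcing term, the locally bounded solution tends to the integral of the forcing term divided by the mean of the kernel. Applied to \eqref{eq_renewal} multiplied by $e^{\eta t}$, it gives
\begin{equation}\label{eq_CN}
\lim_{t\to\infty}e^{\eta t}\ol X(t)=\lim_{t\to\infty}e^{\eta t}\ol B(t)=C_N:=\frac{1-\rho+\eta\int_0^\infty e^{\eta t}q(t)\,dt}{\kappa M'(\eta)-1}.
\end{equation}
By Lemma \ref{lem_linear}, $f_N(t)=\kappa[\E\ol B(t-S)-\ol B(t)]$ for $t>0$. The function $e^{\eta t}\ol B(t)$ is bounded on $\R$. Dominated convergence therefore gives
\[
e^{\eta t}f_N(t)\to\kappa(M(\eta)-1)C_N=\eta C_N ,
\]
and so $h_N(t)\to\eta$.

\emph{Part (3).} We use three standard facts about a subexponential $Y$ \cite[Chapter X]{AA2010}. First, $\ol Y(t-1)\sim\ol Y(t)$. Second, $\ol W\sim\frac\rho{1-\rho}\ol Y$. Third, if $U,U'\geq0$ are independent, $\ol U\sim a\ol Y$ with $a>0$, and $\ol{U'}=o(\ol Y)$, then $\ol{U+U'}\sim a\ol Y$.

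The first fact gives $\mu\ol S(t)\leq\ol Y(t-1)-\ol Y(t)=o(\ol Y(t))$. The second fact and part (1) give $\ol Z=o(\ol Y)$. By the third, $W+Z+\Sigma_{N-1}$, with independent terms, has the same tail asymptotics as $W$. Since $q$ vanishes on $(-\infty,0)$, \eqref{eq_series} and \eqref{eq_q} give
\[
0\leq\ol X(t)-\ol W(t)\leq\frac{\E q(t-W)}{1-\rho}\leq\frac{N-1}{1-\rho}\P(W\leq t<W+Z+\Sigma_{N-1})=o(\ol Y(t)).
\]
Finally, $\frac\rho{1-\rho}\ol Y(t)=\frac\alpha\gamma\E(S-t)^+$ for $t\geq0$.
\end{proof}

Without early birds, everyone arrives at zero if $\alpha\leq\gamma\mu$. In the remaining case the tail has the same order as above.

\begin{corollary}\label{cor_noearly}
Let costs be linear with $\alpha>\gamma\mu$, let $T=\infty$, and exclude early birds. The symmetric equilibrium satisfies $(1-p_0)\ol W\leq1-F\leq K\ol W$ on $[0,\infty)$ for some finite $K$. Under \eqref{eq_cramer}, $e^{\eta t}(1-F(t))$ has a positive finite limit and the hazard rate tends to $\eta$.
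\end{corollary}
\begin{proof}
Here $c_F\geq N\gamma$ on $[0,\infty)$, with equality on $[t_e,\infty)$. So \eqref{eq_fixed} holds with ``$\leq$'', and with equality outside $[0,t_e)$. The proof of the upper bound is unchanged.

Let $D=\sup[(1-p_0)\ol W-\ol X]^+$. The difference in brackets is non-positive before $t_e$, and by \eqref{eq_fixed} it is at most $\rho D$ from $t_e$ on. Hence $D=0$.

The forcing term of \eqref{eq_renewal} changes by a bounded, almost everywhere continuous function supported on $[0,t_e]$. The limit in \eqref{eq_CN} therefore still exists, and it is positive by the lower bound. The argument for the density applies for $t>t_e$.
\end{proof}

\begin{corollary}\label{cor_conj}
For exponential service, linear costs and $T=\infty$, the limit \eqref{eq_conj} holds if early birds are allowed. It also holds without them if $\alpha>\gamma\mu$.
\end{corollary}
\begin{proof}
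Here $M(s)=\mu/(\mu-s)$, so \eqref{eq_cramer} holds with $\eta=\mu(1-\rho)=\mu/(1+\frac\alpha{\gamma\mu})$.
\end{proof}

\subsection{Large populations}\label{sec_large}
The decay rate does not depend on $N$, but the constant $C_N$ does. To evaluate it we first approximate $F_N$. Let $R_p=\Sigma_J$, where $J$ is an independent binomial variable with parameters $N$ and $p$. For $t\geq0$ define
\[
D_t(p)=\gamma N(1-p)-\alpha\E(R_p-t)^+ .
\]
This function is continuous and strictly decreasing in $p$, with $D_t(0)>0\geq D_t(1)$. Let $\hat F_N(t)$ be its root. Finding $\hat F_N(t)$ takes one scalar equation and involves no queueing dynamics.

\begin{theorem}\label{thm_large}
Let costs be linear, let $T=\infty$, and allow early birds.
\begin{itemize}
\item[(1)] If $\E S^2<\infty$, then for all $N\geq1$ and $t\geq0$,
\[
0\leq\hat F_N(t)-F_N(t)\leq\frac{\alpha^2\E S^2}{2\gamma^2N}.
\]
\item[(2)] Let $S$ have variance $v^2\in(0,\infty)$, and let $\xi$ be standard normal. For each $x\in\R$, as $N\to\infty$, $\sqrt N\,[1-F_N(N/\mu+x\sqrt N)]$ converges to the unique root $\ell=\ell(x)>0$ of
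\[
\gamma\ell=\alpha\E(v\xi-x-\ell/\mu)^+ .
\]
The supremum distance between $F_N$ and the uniform cdf on $[-N\gamma/\alpha,N/\mu]$ is asymptotic to $\ell(0)/\sqrt N$.
\item[(3)] If \eqref{eq_cramer} holds and $S$ is not constant, then as $N\to\infty$,
\[
C_N\sim\frac{M(\eta)^N}{N(M(\eta)-1)(\kappa M'(\eta)-1)}.
\]
\end{itemize}
\end{theorem}

Part (3) rests on a cancellation in the transform version of Tak\'acs' workload equation. At the exponent $\eta$, the equilibrium condition removes the unknown probability that the system is empty. Let $V_n$ be the workload of $n$ customers who all use $F_N$, and put
\[
\nu=M(\eta)-1=\eta/\kappa,\qquad\phi_n(t)=\E e^{\eta V_n(t)},\qquad\psi_n(t)=e^{\eta t^+}(\phi_n(t)-1).
\]

\begin{lemma}\label{lem_psi}
Under \eqref{eq_cramer}, $\psi_N$ is locally absolutely continuous on $[0,\infty)$, and
\begin{equation}\label{eq_psi}
\psi_N'=\nu Nf_N\psi_{N-1}\ \text{ a.e.},\qquad\psi_N(\infty)=\nu N(\kappa M'(\eta)-1)C_N .
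\end{equation}
\end{lemma}
\begin{proof}
After time zero, $e^{\eta V_N}$ has derivative $-\eta e^{\eta V_N}\one_{\{V_N>0\}}$ between arrivals. Each arrival multiplies it by an independent copy of $e^{\eta S}$. A customer arriving at $t$ finds the workload of the other $N-1$. Integrating and taking expectations, which is justified by $V_N\leq\Sigma_N$, gives the integrated form of
\begin{equation}\label{eq_takacs}
\phi_N'=-\eta\big[\phi_N-\P(V_N=0)\big]+\nu Nf_N\phi_{N-1}.
\end{equation}
By \eqref{eq_density}, $\eta\P(V_N>0)=\nu Nf_N$. Hence $\phi_N'=-\eta(\phi_N-1)+\nu Nf_N(\phi_{N-1}-1)$, which is the first claim.

For $t\leq0$ we have $\phi_n(t)=(1+\nu F_N(t))^n$, so $\psi_N(0)=\nu N\int_{-\infty}^0(1+\psi_{N-1})\,dF_N$. Since $F_N(0)=1-\rho$,
\[
\psi_N(\infty)=\nu N\Big[1-\rho+\int_\R\psi_{N-1}\,dF_N\Big].
\]
A customer who arrives at $a$ has $B=a^++V_{N-1}(a)$. The last integral is therefore $\E[e^{\eta B}-e^{\eta X}]=\eta\int_0^\infty e^{\eta t}q(t)\,dt$. Now use \eqref{eq_CN}.
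\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_large}]
\emph{Part (1).} Let $R(t)$ be the work brought by the $N$ customers up to time $t$. It has the law of $R_{F_N(t)}$. Let $V^0$ be the workload when those who arrive by time zero are discarded. The reflection formula for the workload gives
\begin{equation}\label{eq_max}
V(t)=\max\{R(t)-t,\,V^0(t)\},\qquad t\geq0 .
\end{equation}
By Lemma \ref{lem_marginal} and Jensen's inequality, $\E V^0(t)$ does not decrease if the $N$ customers are replaced by a Poisson number with mean $N$. Their arrivals after zero then form a Poisson process with intensity $Nf_N\leq\kappa$. Comparison with the stationary $M/G/1$ queue gives
\begin{equation}\label{eq_V0}
\E V^0(t)\leq\E W=\frac{\alpha\E S^2}{2\gamma}.
\end{equation}
In equilibrium $\gamma N(1-F_N(t))=\alpha\E V(t)$. So \eqref{eq_max} and \eqref{eq_V0} give $0\leq D_t(F_N(t))\leq\alpha\E W$. Since $D_t$ decreases at rate at least $\gamma N$, the claim follows.

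\emph{Part (2).} Fix $\ell>0$, and let $p=1-\ell/\sqrt N$ and $t=N/\mu+x\sqrt N$. Realize $R_p$ by independently deleting terms from $\Sigma_N$. The deleted work has mean $\ell\sqrt N/\mu$ and variance $O(\sqrt N)$. By the central limit theorem, $(R_p-t)/\sqrt N$ converges in law to $v\xi-x-\ell/\mu$, and its second moments are bounded. Hence
\[
D_t(p)/\sqrt N\to\gamma\ell-\alpha\E(v\xi-x-\ell/\mu)^+ .
\]
The limit is strictly increasing in $\ell$ and changes sign at a point $\ell(x)>0$. Thus $\sqrt N(1-\hat F_N(t))\to\ell(x)$, and by part (1) the same holds for $F_N$.

The uniform distribution in the statement has density $\kappa/N\geq f_N$ and the same left endpoint as $F_N$. The largest difference between the two cdfs is therefore attained at $N/\mu$, where it equals $1-F_N(N/\mu)$.

\emph{Part (3).} By Jensen's inequality $M(\eta)>e^{\eta/\mu}$. Choose $1/\mu<a<b$ with $e^{\eta b}<M(\eta)$. We first find times $s_N\in[aN,bN]$ with
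\begin{equation}\label{eq_sN}
N(1-F_N(s_N))\to0 .
\end{equation}
By \eqref{eq_max},
\begin{equation}\label{eq_rem}
\frac\gamma\alpha N(1-F_N(t))\leq\E(\Sigma_N-aN)^++\E V^0(t),\qquad t\geq aN .
\end{equation}
The first term on the right tends to zero by Chernoff's bound. By \eqref{eq_V0} and \eqref{eq_density}, the quantity $\kappa\int_{aN}^\infty\P(V(t)>0)\,dt=N(1-F_N(aN))$ is bounded. So we can choose $s_N\in[aN,bN]$ with $\P(V(s_N)>0)=O(1/N)$.

Equation \eqref{eq_takacs} also holds for the exponential moments of $V^0$, with initial value $1$. Its right side is at most $\eta$, because $\nu Nf_N\leq\eta$ and the workload increases with the number of customers. Hence
\begin{equation}\label{eq_expV0}
\E e^{\eta V^0(t)}\leq1+\eta t .
\end{equation}
As $V^0\leq V$, we have $V^0\leq\sqrt N\,\one_{\{V>0\}}+\eta^{-1}e^{\eta(V^0-\sqrt N)}$. It follows that $\E V^0(s_N)\to0$, and \eqref{eq_rem} gives \eqref{eq_sN}.

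By \eqref{eq_max} and \eqref{eq_expV0},
\[
-e^{\eta s_N}\leq\psi_N(s_N)-\E e^{\eta R(s_N)}\leq\eta s_Ne^{\eta s_N}.
\]
Both bounds are $o(M(\eta)^N)$ by the choice of $b$. By \eqref{eq_sN},
\[
\E e^{\eta R(s_N)}=\big[M(\eta)-\nu(1-F_N(s_N))\big]^N\sim M(\eta)^N .
\]
Finally, $0\leq\psi_{N-1}\leq\psi_N$, so \eqref{eq_psi} gives
\[
\psi_N(s_N)\leq\psi_N(\infty)\leq\psi_N(s_N)e^{\nu N(1-F_N(s_N))}.
\]
Therefore $\psi_N(\infty)\sim M(\eta)^N$, and the second identity in \eqref{eq_psi} completes the proof.
\end{proof}

\section{Poisson population}\label{sec_poisson}
Suppose now that each customer faces a Poisson number of others, with mean $\lambda>0$. Singling out one of the others leaves a population with the same law. The two functions in \eqref{eq_psi} then coincide, and the equation can be solved.

\begin{theorem}\label{thm_poisson}
Let costs be linear, let $T=\infty$, and allow early birds. The Poisson game has exactly one symmetric equilibrium $F$. Its cost is $\lambda\gamma$, its support is $[-\lambda\gamma/\alpha,\infty)$, and $\ol W\leq1-F\leq K\ol W$ on $[0,\infty)$ for some finite $K$.

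Under \eqref{eq_cramer} the hazard rate tends to $\eta$. Moreover, with $\nu=M(\eta)-1$,
\begin{equation}\label{eq_exact}
\E e^{\eta V(t)}=1+\big(1-e^{-\lambda\nu(1-\rho)}\big)e^{\lambda\nu F(t)-\eta t},\qquad t\geq0,
\end{equation}
and
\begin{equation}\label{eq_poisson_tail}
1-F(t)\sim\frac{e^{\lambda\nu}-e^{\rho\lambda\nu}}{\lambda\nu(\kappa M'(\eta)-1)}\,e^{-\eta t},\qquad t\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
For linear costs the constant $L$ of Lemma \ref{lem_compare} does not depend on the population size. Averaging over that size shows that \eqref{eq_compare} holds with $n=\lambda$ when all the others switch. The proofs of Lemma \ref{lem_level}, and of Theorem \ref{thm_eq} for symmetric profiles with early birds, therefore apply with $N$ replaced by $\lambda$, $\gamma_N$ by $\lambda\gamma$, and $\Psi(1)$ by $\lambda\alpha/\kappa$. This gives existence, uniqueness, the cost and the support.

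The Poisson probabilities satisfy $nP_n=\lambda P_{n-1}$. Hence Lemma \ref{lem_linear} holds with $\lambda$ in place of $N$, where $B$ is now the service start of a customer who faces a Poisson number $J$ of others, with mean $\lambda$. This gives $\lambda f=\kappa\P(V>0)$ on $(0,\infty)$, as well as \eqref{eq_fixed} and \eqref{eq_series}. In particular $\ol X\geq\ol W$.

The same identity turns \eqref{eq_q} into $q(t)\leq\lambda\P(Z+\Sigma_{J+1}>t)$. So \eqref{eq_master} holds with
\[
d(z)=\lambda\rho z\,\sigma(z)e^{\lambda(\sigma(z)-1)} .
\]
This series has non-negative coefficients and $d(1/\rho)<\infty$, which is all that the proof of the upper bound requires. Under \eqref{eq_cramer} we have $\E e^{\eta\Sigma_{J+1}}=M(\eta)e^{\lambda\nu}<\infty$. The proof of Theorem \ref{thm_tail}(2) then gives $1-F(t)\sim Ce^{-\eta t}$, with $C$ as in \eqref{eq_CN}, and the convergence of the hazard rate.

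Let $\psi(t)=e^{\eta t^+}(\E e^{\eta V(t)}-1)$. For $t\leq0$ we have $\psi(t)=e^{\lambda\nu F(t)}-1$, and $F(0)=1-\rho$. A customer arriving at $t$ finds a workload distributed as $V(t)$. The proof of Lemma \ref{lem_psi} therefore gives
\[
\psi'=\lambda\nu f\psi\ \text{ a.e. on }(0,\infty),\qquad\psi(\infty)=\lambda\nu(\kappa M'(\eta)-1)C .
\]
Thus $\psi(t)=\psi(0)e^{\lambda\nu(F(t)-F(0))}$ for $t\geq0$, which is \eqref{eq_exact}. Letting $t\to\infty$ gives $\psi(\infty)=e^{\lambda\nu}-e^{\rho\lambda\nu}$, and \eqref{eq_poisson_tail} follows.
\end{proof}

\begin{remark}
For exponential service, $\nu=\kappa M'(\eta)-1=\gamma\mu/\alpha$. The Poisson constant is then $(e^{\lambda\nu}-e^{\lambda\nu/(1+\nu)})/(\lambda\nu^2)$, and for a fixed population $C_N\sim(1+\nu)^N/(N\nu^2)$.
\end{remark}

\section{Concluding remarks}\label{sec_conclusion}
A strictly increasing order penalty determines the symmetric equilibrium for general service times and non-linear costs, and with early birds it excludes every other equilibrium. With linear costs, early birds and no closing time, late arrivals are as likely, up to a constant factor, as long waits in an $M/G/1$ queue with load $\alpha/(\alpha+\gamma\mu)$. The exponential tail seen in \cite{R2014} thus depends on the service distribution, and it is lost when service times are heavy tailed. Under Cram\'er's condition the population size affects only the constant in front of the exponential.

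Our tail results require linear costs, and we have not treated tardiness costs or customers with different preferences. We also have no closed form for $C_N$ at a fixed $N\geq2$, since \eqref{eq_psi} links systems of two different sizes. These questions remain for future work.

\end{document}
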